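\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\Large\bfseries Self-Calibration at All Levels:\\
An Exact Law, the Small Ball Problem\\ and Tusn\'ady's Problem in Every Dimension}
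\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-calibrating monitor keeps its alarm count within a budget $B$ of the
nominal count on every data stream. We determine what this costs when the
monitor serves all alarm levels and $m$ score channels. First, for a general
tolerance class and a general pathwise guarantee, the minimax conditional
miscalibration, measured in relative entropy, equals the capacity of the class
plus the surprisal of the guarantee. The identity is exact at every horizon.
Second, the surprisal of keeping all levels within budget for $T$ steps is of
order $TB^{-2}\log^{2m+1}T$ whenever $C\log^{m+1}T\le B\le T^{1/2-\delta}$.
The lower bound is the main work. It is an anti-concentration estimate for
signed counts in boxes, which we prove by combining a Riesz product with random
signs and concentration of measure. Third, the same estimate settles two
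classical problems in every dimension $d\ge2$. The Brownian sheet satisfies
$-\log\Pr(\|W\|_\infty\le r)\asymp r^{-2}\log^{2d-1}(1/r)$, and the worst-case
combinatorial discrepancy of $N$ points with respect to axis-parallel boxes is
of order $\log^{d-1/2}N$. In both problems the upper bound was known, and we
supply the matching lower bound.
\end{abstract}

\section{Introduction}

Adaptive conformal inference \cite{gibbs} moves an alarm threshold so that the
number of alarms stays close to its target, whatever the data do. Atarmla
\cite{atarmla} computed what this does to the quantile tracker: how much
evidence a fault leaves in the alarms, how the alarm rate fluctuates, and which
drifts are absorbed. That analysis concerns one update rule, one level and a
scalar score. It ends by conjecturing a law that would price the guarantee for
general monitors and tolerance classes, and it lists multivariate scores as
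untreated.

We prove such a law for monitors that report $p$-values, and so serve all levels
at once. The law reduces the price of a guarantee to one number, the probability
that perfectly calibrated outputs would meet it by chance. At a single level
this is the probability that a random walk stays in an interval. At all levels
and with several channels, it is a discrete form of the probability that the
Brownian sheet stays in a small ball. The order of the logarithm of that
probability was found by Talagrand in the plane \cite{tal94} and has been a
standing problem in higher dimensions \cite{blv}. To evaluate the law we have to
solve that problem, in a form that also applies to sparse point sets.

The results are as follows.

\begin{enumerate}[leftmargin=1.6em, itemsep=0.15em]
\item \textbf{An exact law.} The least worst-case miscalibration of a monitor
that tolerates a class $\mathcal P$ and always keeps its outputs in a set $A$ is
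$\Capa(\mathcal P)+\log(1/\vol A)$ (Theorem~\ref{thm:law}).
\item \textbf{Balanced counts are rare.} Give independent signs to $N$ random
points of $[0,1)^d$. The probability that every anchored box has signed count at
most $B$ in absolute value is exponentially small in
$\min\{N,\,NB^{-2}\log^{2d-1}(N/B^2)\}$ (Theorem~\ref{thm:main}). This is our
main theorem.
\item \textbf{The price of a budget.} Holding all levels of $m$ channels within
$B$ costs $\Theta(TB^{-2}\log^{2m+1}T)$ over the range stated in the abstract.
For $B\le\log^{m+1/2}T$ the cost per step is bounded away from zero
(Theorem~\ref{thm:price}).
\item \textbf{The small ball problem.} The logarithmic exponent for the
$d$-parameter Brownian sheet is $2d-1$ (Theorem~\ref{thm:sheet}). For $d\ge3$
the best lower bound known to us was $2d-2+\eta_d$, with a small $\eta_d>0$
\cite{blv}.
\item \textbf{Tusn\'ady's problem.} The discrepancy of boxes is
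$\Theta(\log^{d-1/2}N)$ for every $d\ge2$ (Theorem~\ref{thm:tus}). The best
lower bound known to us was of order $\log^{d-1}N$ \cite{mnt}. This also gives
the least feasible budget for a guarantee on all boxes of covariates.
\end{enumerate}

Definitions are in Section~\ref{sec:setting} and the exact law is in
Section~\ref{sec:law}. Section~\ref{sec:main}, which can be read on its own,
proves the main theorem, and Section~\ref{sec:cons} draws its three
consequences. Earlier work and the limits of the results are taken up in
Sections~\ref{sec:related} and~\ref{sec:discussion}.

\section{Setting}\label{sec:setting}

Scores $s_1,\dots,s_T\in\R^m$ arrive in order, with $T\ge2$. List their $mT$
coordinates, by time and then by channel, as $s^1,s^2,\dots$. A \emph{monitor}
is a family of Borel maps
\[
U^k=p_k(s^k;s^{<k})\in[0,1],\qquad p_k\text{ nonincreasing in }s^k .
\]
We regroup the outputs as $U=(U_1,\dots,U_T)$ with $U_t\in[0,1]^m$. When $m=1$
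the alarm at level $\alpha$ is $\one\{U_t\le\alpha\}$, so a monitor is a nested
family of adaptive thresholds. In general the \emph{excess alarm mass} at level
$u\in[0,1]^m$ is
\[
E_t(u)=\sum_{t'\le t}\big(\one\{U_{t'}\le u\}-u_1\cdots u_m\big),
\]
where inequalities between vectors are coordinatewise.

A \emph{guarantee} is a Borel set $A\subset[0,1]^{mT}$ whose boundary has volume
zero. A monitor \emph{meets} $A$ if $U\in A$ for every score stream. We call
$\log(1/\vol A)$ the \emph{surprisal} of $A$. Pathwise bounds on alarm counts,
on windowed rates and on the empirical variance of those rates all define
guarantees. Our main example is the semialgebraic set
\[
A_B=\big\{U:\ |E_t(u)|\le B\text{ for all }t\le T\text{ and }u\in[0,1]^m\big\}.
\]

A \emph{tolerance class} $\mathcal P$ is any nonempty family of laws with
densities on $\R^{mT}$. The \emph{miscalibration} of a monitor under $P$ is
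\[
\mathcal L(P)=\sum_{k=1}^{mT}\E_P\,
\KL\big(\operatorname{Law}(U^k\mid s^{<k})\,\big\|\,\mathrm{Unif}[0,1]\big).
\]
It vanishes exactly when every output is uniform given the past. For $m=1$,
Pinsker's inequality shows that it dominates
$2\sum_t\E\sup_\alpha|\Pr(U_t\le\alpha\mid\text{past})-\alpha|^2$. Put
\[
\Price(\mathcal P,A)=\inf_{\text{monitors meeting }A}\ \sup_{P\in\mathcal P}\mathcal L(P),
\qquad
\Capa(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\KL(P\|Q),
\]
where $Q$ ranges over all laws on $\R^{mT}$. The second quantity is the Shannon
capacity of the class \cite{haussler}.

The letters $c,C$ denote positive constants that depend only on the dimension
and may change from line to line. We write $|\cdot|$ for the Euclidean norm.

\section{Capacity and surprisal}\label{sec:law}

\begin{theorem}[exact law]\label{thm:law}
For every horizon, tolerance class and guarantee,
\[
\Price(\mathcal P,A)=\Capa(\mathcal P)+\log\frac1{\vol A}.
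\]
\end{theorem}
\begin{proof}
Let $P^U$ be the law of $U$ under $P$. Convexity and the chain rule give
\begin{equation}\label{eq:chain}
\mathcal L(P)\ge\KL(P^U\|\vol),
\end{equation}
with equality if $U^{<k}$ determines $s^{<k}$ for every $k$.

\emph{Lower bound.} Take a monitor that meets $A$ and has
$\sup_P\mathcal L(P)<\infty$. Let $\Omega$ be the Borel set of streams such that
$p_k(r;s^{<k})\ne p_k(s^k;s^{<k})$ for all $k$ and all rational $r\ne s^k$.
Outside $\Omega$, some $U^k$ lies in a countable set determined by $s^{<k}$. The
conditional laws of the $U^k$ are almost surely atomless, so $P(\Omega)=1$ for
every $P\in\mathcal P$.

The map $U$ is injective on $\Omega$. Indeed, if two streams with equal outputs
first differ at coordinate $k$, then $p_k$ is constant between their two values,
and neither stream is in $\Omega$. By the Lusin--Souslin theorem, $U$ is a Borel
isomorphism of $\Omega$ onto a Borel subset of $A$. This subset has positive
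volume by~\eqref{eq:chain}. Let $Q$ be the pullback of the uniform law on it.
For every $P\in\mathcal P$,
\[
\KL(P\|Q)=\KL(P^U\|\vol)+\log\vol U(\Omega)\le\mathcal L(P)+\log\vol A .
\]

\emph{Upper bound.} We may assume that the right side of the identity is finite.
Fix $\delta\in(0,1)$ and a law $Q$ that attains the capacity within $\delta$.
Replacing $Q$ by its normalized absolutely continuous part does not increase any
$\KL(P\|Q)$. Mixing in a Gaussian with weight $\delta$ increases each by at most
$-\log(1-\delta)$. So we may take $Q$ to be generated by Borel conditional
densities that are positive everywhere. Choose a finite union $A'\subset A$ of
grid cubes, with sides of the form $(a,b]$, such that
$\vol A'\ge(1-\delta)\vol A$.

Let $V^k\in(0,1)$ be the conditional $Q$-probability, given $s^{<k}$, that
coordinate $k$ exceeds the observed value $s^k$. Under $\mathrm{Unif}(A')$,
consider the conditional law of coordinate $k$ given that the earlier
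coordinates equal $U^{<k}$, and let $U^k$ be its lower $V^k$-quantile. This
quantile lies in a grid interval of positive conditional mass. By induction the
construction is well defined, and $U\in A'$ on every stream.

Each $U^k$ is strictly decreasing in $s^k$. Hence $U$ is injective
and~\eqref{eq:chain} is an equality. Under $Q$ the $V^k$ are independent and
uniform, so $Q^U=\mathrm{Unif}(A')$. Therefore
\[
\mathcal L(P)=\KL(P^U\|Q^U)+\log\frac1{\vol A'}=\KL(P\|Q)+\log\frac1{\vol A'} .
\]
Take the supremum over $P$ and let $\delta\to0$.
\end{proof}

\begin{remark}[no added blindness]\label{rem:blind}
The monitor just built is injective, so every test of the scores can be computed
from its outputs. It adds nothing to the blind set that tolerating
$\mathcal P$ already forces on every test \cite{atarmla}.
\end{remark}

\begin{remark}[one level]\label{rem:one}
Let $m=1$ and require only $|E_t(\alpha)|\le B$ for one fixed $\alpha\in(0,1)$.
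If $B\to\infty$ and $B=o(\sqrt T)$, Mogulskii's small deviation theorem
\cite{mogulskii} gives the surprisal $(1+o(1))\,\pi^2\alpha(1-\alpha)T/(8B^2)$.
The surprisal of $A_B$ needs a different method.
\end{remark}

\section{The rarity of balanced counts}\label{sec:main}

Fix $d\ge2$. For points $z_1,\dots,z_N\in[0,1)^d$ and weights $y\in\R^N$, let
\[
D_y(x)=\sum_{i=1}^Ny_i\one\{z_i\le x\},\qquad x\in[0,1]^d .
\]
We want to show that few sign vectors $\eps$ make $\|D_\eps\|_\infty$ small. The
classical approach builds a test function for every sign vector. We build one
only for a typical vector. It shows that a typical vector is far, in Euclidean
distance, from all the balanced ones, and concentration of measure then implies
that the balanced ones are few.

Fix an integer $n\ge1$. A dyadic box in $[0,1)^d$ has \emph{shape}
$r\in\Z_{\ge0}^d$ if its sides have lengths $2^{-r_1},\dots,2^{-r_d}$. Let
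$\mathcal R$ be the set of dyadic boxes of volume $2^{-n}$, and put
\[
\nu=\binom{n+d-1}{d-1}\asymp(n+1)^{d-1},\qquad M=\nu2^n,\qquad
\beta^2=\tfrac12(n+1)^{2-d}.
\]
There are $M$ boxes in $\mathcal R$, and every point lies in $\nu$ of them.

For $x,x'\in[0,1)^d$, let $J=J(x,x')$ be the number of boxes of $\mathcal R$
that contain both points. Let $a_i$ be the largest $j$ such that $x_i$ and
$x_i'$ lie in a common dyadic interval of length $2^{-j}$. It is finite almost
everywhere. Put $\ell=a_1+\dots+a_d-n$. Double integrals below are over
$(x,x')$.

\begin{lemma}[overlaps]\label{lem:overlap}
If $\ell<0$ then $J=0$, and if $\ell\ge0$ then $J\le(\ell+1)^{d-1}$. Moreover,
\[
\iint_{\{\ell\ge0\}}(\ell+1)^{3d}\,e^{\beta^2J}\le C\nu2^{-n}.
\]
\end{lemma}
\begin{proof}
The number $J$ counts the shapes $r\le a$ with $\sum_ir_i=n$. For such a shape,
$a-r$ is a nonnegative integer vector with sum $\ell$. This gives the first two
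claims. Also $J\le\nu\le(n+1)^{d-1}$. As $d\ge2$, for $\ell\ge0$ we get
\[
J\le\min(\ell+1,n+1)^{d-1}\le(\ell+1)(n+1)^{d-2},
\qquad\text{so}\qquad\beta^2J\le\frac{\ell+1}2 .
\]
Under Lebesgue measure the $a_i$ are independent, with
$\Pr(a_i=j)=2^{-j-1}$. Hence, for $k\ge0$,
\[
\Pr(\ell=k)\le(n+k+1)^{d-1}2^{-n-k}\le C\nu2^{-n}(k+1)^{d-1}2^{-k}.
\]
The series $\sum_k(k+1)^{4d}\,2^{-k}e^{(k+1)/2}$ converges because $\sqrt e<2$.
\end{proof}

For a dyadic interval $I$, let $h_I$ equal $-1$ on its left half, $+1$ on its
right half and $0$ elsewhere. For $R=I_1\times\dots\times I_d\in\mathcal R$ put
\[
h_R(x)=\prod_ih_{I_i}(x_i),\qquad\tau_R(z)=2^n\int_{x\ge z}h_R(x)\,dx .
\]
The function $\tau_R$ is a product of tents. It satisfies
$0\le\tau_R\le\one_R$ and $\int\tau_R^2=12^{-d}2^{-n}$.

\begin{lemma}[a random test function]\label{lem:test}
Let $G=(G_R)_{R\in\mathcal R}$ be a standard Gaussian vector. There is a bounded
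function $\Theta$ on $[0,1)^d$, determined by the signs of $G$, with the
following properties, where $\varphi(z)=\int_{x\ge z}\Theta(x)\,dx$.
\begin{enumerate}[label=\emph{(\roman*)},itemsep=0.1em]
\item $\E\,\Theta(x)=0$ for all $x$, and $\E\|\Theta\|_1\le C$.
\item $\E[G_R\,\varphi(z)]=\sqrt{2/\pi}\,\beta2^{-n}\tau_R(z)$ for all $R\in\mathcal R$ and all $z$.
\item $\E\,\varphi(z)^2\le C\beta^2\nu4^{-n}$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Consider the Riesz product
\[
\Psi(x)=\prod_{R\in\mathcal R}\big(1+\beta\sign(G_R)\,h_R(x)\big).
\]
It is nonnegative because $\beta<1$. By independence,
\begin{equation}\label{eq:first}
\E\Psi(x)=1,\qquad\E[G_R\Psi(x)]=\sqrt{2/\pi}\,\beta h_R(x),
\end{equation}
and
\begin{equation}\label{eq:second}
\Gamma(x,x'):=\E[\Psi(x)\Psi(x')]=\prod_{R\in\mathcal R}\big(1+\beta^2h_R(x)h_R(x')\big).
\end{equation}
Exactly $J$ of the factors in~\eqref{eq:second} differ from $1$.

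The tensor Haar basis consists of the products $h$ of $d$ functions of one
variable, each of which is either the constant $1$ or some $h_I$. The support
$R_h$ of $h$ is a dyadic box. We say that $h$ has \emph{level} $j(h)=j$ if
$\vol R_h=2^{-j}$, so that $\|h\|_2^2=2^{-j}$. The \emph{type} of $h$ records
the shape of $R_h$ and which factors are constant. Each shape belongs to at most
$2^d$ types. The supports of the $2^j$ functions of one type of level $j$ tile
the cube.

Put $b_h=\int\Psi h$. Since $\Psi$ is constant on dyadic cubes of side
$2^{-n-1}$, its expansion is finite. Split it as
\[
\Psi=\Psi_0+\Theta,\qquad
\Psi_0=\sum_{j(h)<n}2^{j(h)}b_h\,h,\qquad
\Theta=\sum_{j(h)\ge n}2^{j(h)}b_h\,h .
\]
The constant function has level $0<n$, and each $h_R$ has level $n$. So
\eqref{eq:first} gives $\E\Theta=0$ and
$\E[G_R\Theta]=\sqrt{2/\pi}\,\beta h_R$. This proves (ii) and the first half of
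(i).

\emph{Energy by level.} Put
\[
K_j(x,x')=\sum_{j(h)=j}h(x)h(x'),\qquad
v_j=\sum_{j(h)=j}\E\,b_h^2=\iint\Gamma K_j .
\]
Note that $\iint K_j=\one\{j=0\}$. A type contributes at most one nonzero term
to $K_j(x,x')$, and does so only if its shape is at most $a$. Counting shapes as
in Lemma~\ref{lem:overlap}, we find that on $\{\ell\ge0\}$
\begin{equation}\label{eq:Kj}
|K_j|\le2^d\big(\ell+1+(n-j)_+\big)^{d-1}
\le2^d(\ell+1)^{d-1}\big(1+(n-j)_+\big)^{d-1}.
\end{equation}

\emph{Proof of (iii).} By~\eqref{eq:second},
$|\Gamma-1|\le e^{\beta^2J}-1\le\beta^2Je^{\beta^2J}$. For $j\ge n$,
Lemma~\ref{lem:overlap} and~\eqref{eq:Kj} therefore give
\begin{equation}\label{eq:high}
v_j=\iint(\Gamma-1)K_j\le C\beta^2\nu2^{-n}.
\end{equation}

We claim that the $b_h$ are orthogonal random variables and that $\E b_h^2$
depends only on the type of $h$. If $R$ has shape $r$ and contains $x$ and $x'$,
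then $h_R(x)h_R(x')=(-1)^{\#\{i:\,a_i=r_i\}}$. So $\Gamma$ depends only on the
numbers $\min(a_i,n+1)$, and it is a finite linear combination of kernels
$\one\{a\ge r\}$ with $r\in\Z_{\ge0}^d$. The operator with such a kernel is a
multiple of the operator that averages over the boxes of shape $r$. Every $h$ is
an eigenfunction of that operator, with an eigenvalue determined by its type.
Since $\E[b_hb_{h'}]=\iint\Gamma(x,x')h(x)h'(x')$, the claim follows.

For every $h$ we have $|2^{j(h)}\int_{x\ge z}h|\le\one_{R_h}(z)$. Each $z$ lies
in exactly one support of each type. Hence
\[
\E\,\varphi(z)^2\le\sum_{j(h)\ge n}\one_{R_h}(z)\,\E b_h^2
=\sum_{j\ge n}2^{-j}v_j\le C\beta^2\nu4^{-n},
\]
by~\eqref{eq:high}.

\emph{The $L^1$ bound.} We have $\E\|\Psi\|_1=1$, so it suffices to show that
$\E\|\Psi_0\|_2^2\le C$.

Suppose $d=2$. Two distinct intersecting boxes of $\mathcal R$ have different
side lengths in both coordinates. A nonempty product of distinct $h_R$ is
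therefore either zero or, up to sign, the Haar function of the intersection of
the boxes, whose level is at least $n$. Expanding $\Psi$ shows that $\Psi_0=1$.

Suppose $d\ge3$. Write
$\Gamma=1+\beta^2\sum_{R\in\mathcal R}h_R(x)h_R(x')+\Gamma_2$. Then
\[
|\Gamma_2|\le e^{\beta^2J}-1-\beta^2J\le\beta^4J^2e^{\beta^2J}.
\]
For $j<n$ the middle term of $\Gamma$ is orthogonal to $K_j$. So
Lemma~\ref{lem:overlap} and~\eqref{eq:Kj} give
$v_j\le\one\{j=0\}+C\beta^4\nu2^{-n}(1+n-j)^{d-1}$, and
\[
\E\|\Psi_0\|_2^2=\sum_{j<n}2^jv_j\le1+C\beta^4\nu\le1+C(n+1)^{3-d}\le C.\qedhere
\]
\end{proof}

The points enter the argument through a single number. Let $Y$ be the
$N\times M$ matrix with entries $Y_{iR}=\tau_R(z_i)$, and let $\|Y\|_*$ be the
sum of its singular values.

\begin{lemma}[trace norm]\label{lem:trace}
There is $c_0=c_0(d)>0$ such that, if $M\le N$ and the $z_i$ are independent and
uniform, then $\|Y\|_*\ge c_0\sqrt{NM\nu}$ with probability at least
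$1-e^{-cM}$.
\end{lemma}
\begin{proof}
Let $Y_i$ be the rows and $\sigma_k$ the singular values of $Y$. We have
$|Y_i|^2\le\nu$ and $0\le\langle Y_i,Y_{i'}\rangle\le J(z_i,z_{i'})$.
Lemma~\ref{lem:overlap} gives $\iint J^2\le C\nu2^{-n}=C\nu^2/M$. Thus
\[
\E\sum_k\sigma_k^2=12^{-d}N\nu,\qquad
\E\sum_k\sigma_k^4=\sum_{i,i'}\E\langle Y_i,Y_{i'}\rangle^2
\le N\nu^2+\frac{CN^2\nu^2}M\le\frac{CN^2\nu^2}M .
\]
By H\"older's inequality,
$\E\sum\sigma_k^2\le(\E\sum\sigma_k)^{2/3}(\E\sum\sigma_k^4)^{1/3}$. It follows
that $\E\|Y\|_*\ge2c_0\sqrt{NM\nu}$ for some $c_0>0$. Moving one point changes
one row, and so changes $\|Y\|_*$ by at most $2\sqrt\nu$. By the bounded
differences inequality, the probability that $\|Y\|_*$ falls
$c_0\sqrt{NM\nu}$ below its mean is at most
$\exp(-2c_0^2NM\nu/(4N\nu))=e^{-c_0^2M/2}$.
\end{proof}

We use Talagrand's convex distance inequality \cite{tal95} in the following
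form. If $\eps$ is uniform on $\{-1,1\}^N$ and $\mathcal S$ is a nonempty set of
sign vectors, then
$\E\exp(\dist(\eps,\conv\mathcal S)^2/16)\le1/\Pr(\eps\in\mathcal S)$, where the
distance is Euclidean. By Jensen's inequality,
\begin{equation}\label{eq:tal}
\E\dist(\eps,\conv\mathcal S)^2\le16\log\frac1{\Pr(\eps\in\mathcal S)} .
\end{equation}

\begin{theorem}[balanced counts are rare]\label{thm:main}
For every $d\ge2$ there is $c>0$ such that the following holds. Let
$1\le B\le c\sqrt N$ and
\[
H=\min\Big\{N,\ \frac N{B^2}\log^{2d-1}\frac N{B^2}\Big\}.
\]
With probability at least $1-e^{-cH}$, independent uniform points
$z_1,\dots,z_N\in[0,1)^d$ satisfy
\[
\sup_f\ \Pr\nolimits_\eps\big(\|D_\eps-f\|_\infty\le B\big)\le e^{-cH}.
\]
Here $\eps$ is uniform on $\{-1,1\}^N$, and $f$ ranges over bounded Borel
functions. In particular, over points and signs together,
$\Pr(\|D_\eps\|_\infty\le B)\le2e^{-cH}$.
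\end{theorem}
\begin{proof}
Suppose that $n$ satisfies
\begin{equation}\label{eq:cond}
M\le c_1N\qquad\text{and}\qquad B\le c_2(n+1)^{d/2}\sqrt{N2^{-n}},
\end{equation}
for small constants $c_1,c_2\le1$ to be chosen. Fix points for which the
conclusion of Lemma~\ref{lem:trace} holds. We show that the supremum in the
theorem is at most $e^{-cM}$, and then choose $n$.

\emph{Step 1: coupling.} By the singular value decomposition there is an
$N\times M$ matrix $O$ with orthonormal columns such that
$\sum_{i,R}O_{iR}Y_{iR}=\|Y\|_*$. Its rows $o_i$ satisfy $|o_i|\le1$ and
$\sum_i|o_i|^2=M$. Let $g$ be standard Gaussian in $\R^N$, and set
\[
\eps_i=\sign g_i,\qquad G=O^{\mathsf T}g .
\]
Then $\eps$ is uniform on $\{-1,1\}^N$ and $G$ is standard Gaussian in $\R^M$.
Take $\Theta$ and $\varphi$ from Lemma~\ref{lem:test} for this $G$.

The variable $g_i-\langle o_i,G\rangle$ is independent of $G$. So, for the
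orthonormal Hermite polynomials $\mathrm{He}_k$ and $o_i\ne0$,
\[
\E[\mathrm{He}_k(g_i)\mid G]=|o_i|^k\,\mathrm{He}_k\big(\langle o_i,G\rangle/|o_i|\big).
\]
The sign function has Gaussian $L^2$ norm one. Its Hermite expansion contains
only odd degrees, and its first coefficient is $\sqrt{2/\pi}$. Hence
\begin{equation}\label{eq:hermite}
\E[\eps_i\mid G]=\sqrt{2/\pi}\,\langle o_i,G\rangle+\zeta_i,
\qquad(\E\zeta_i^2)^{1/2}\le|o_i|^3\le|o_i|^2 .
\end{equation}
This also holds when $o_i=0$.

\emph{Step 2: typical signs correlate with the test function.} Put
$\kappa=\beta2^{-n}\sqrt\nu$. By~\eqref{eq:hermite} and
Lemma~\ref{lem:test}(ii)--(iii),
\begin{align}
\E\sum_i\eps_i\varphi(z_i)
&\ge\frac2\pi\,\beta2^{-n}\sum_{i,R}O_{iR}Y_{iR}-C\kappa\sum_i|o_i|^2\notag\\
&\ge\kappa\Big(\frac{2c_0}\pi\sqrt{NM}-CM\Big)
\ \ge\ \frac{c_0}\pi\,\kappa\sqrt{NM},\label{eq:signal}
\end{align}
if $c_1$ is small enough.

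\emph{Step 3: balanced signs do not.} Fix $f$, and let $\mathcal S$ be the set
of sign vectors $y$ with $\|D_y-f\|_\infty\le B$. We may assume that it is
nonempty. Every $y\in\conv\mathcal S$ satisfies the same bound, so
\[
\sum_iy_i\varphi(z_i)=\int D_y\,\Theta\le\int f\,\Theta+B\|\Theta\|_1 .
\]
Taking for $y$ the point of $\conv\mathcal S$ nearest to $\eps$ gives
\[
\sum_i\eps_i\varphi(z_i)\le\int f\,\Theta+B\|\Theta\|_1
+\Big(\sum_i\varphi(z_i)^2\Big)^{1/2}\dist(\eps,\conv\mathcal S).
\]
Take expectations. Lemma~\ref{lem:test}(i) handles the first two terms. For the
third we use Cauchy--Schwarz, Lemma~\ref{lem:test}(iii) and~\eqref{eq:tal}.
Together with~\eqref{eq:signal}, this yields
\[
\frac{c_0}\pi\,\kappa\sqrt{NM}\le CB+C\kappa\sqrt N\,
\Big(\log\frac1{\Pr(\eps\in\mathcal S)}\Big)^{1/2}.
\]
Now $\kappa\sqrt{NM}=\beta\nu\sqrt{N2^{-n}}\ge c(n+1)^{d/2}\sqrt{N2^{-n}}$. If
$c_2$ is small enough, the term $CB$ is at most half of the left side. We
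conclude that $\Pr(\eps\in\mathcal S)\le e^{-cM}$.

\emph{Step 4: the choice of scale.} Put $X=N/B^2\le N$. By taking the constant
in the statement small, we may assume that $X$ exceeds any given constant. Then
$n=1$ satisfies~\eqref{eq:cond}. Take the largest $n$ that does, so that $n+1$
violates one of the two conditions. If it violates the first, then $M\ge cN$,
because $M$ grows by a bounded factor from $n$ to $n+1$. If it violates the
second, then $2^{n+1}>c_2^2(n+2)^dX$. This forces $n+2\ge c\log X$, and so
\[
M=\nu2^n\ge c(n+2)^{2d-1}X\ge cX\log^{2d-1}X .
\]
In both cases $M\ge cH$. Lemma~\ref{lem:trace} bounds the probability of the
excluded point sets by $e^{-cM}$, which completes the proof.
\end{proof}

\begin{remark}[the source of the last logarithm]
The same argument with $\beta\asymp\nu^{-1/2}$, the scale at which $\Psi$ is
bounded in $L^2$, gives only the exponent $2d-2$. Our $\beta$ is larger by a
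factor of order $\sqrt n$, and $\E\|\Psi\|_2^2$ is exponentially large in $n$.
The proof needs only the $L^1$ norm of $\Psi$ and its coefficients against
boxes. Lemma~\ref{lem:overlap} keeps those coefficients under control at this
larger $\beta$.
\end{remark}

\section{Budgets, small balls and colourings}\label{sec:cons}

For a monitor with $m$ channels the relevant dimension is $d=m+1$, with time as
the extra coordinate.

\begin{theorem}[the price of a budget]\label{thm:price}
Let $m\ge1$.
\emph{(i)} If $1\le B\le c\sqrt T$, then
\[
\log\frac1{\vol A_B}\ge c\min\Big\{T,\ \frac T{B^2}\log^{2m+1}\frac T{B^2}\Big\}.
\]
\emph{(ii)} If $C\log^{m+1}T\le B\le\sqrt T$, then
$\log(1/\vol A_B)\le CTB^{-2}\log^{2m+1}T$.

Consequently, for fixed $\delta>0$, large $T$ and
$C\log^{m+1}T\le B\le T^{1/2-\delta}$, every tolerance class satisfies
\[
\Price(\mathcal P,A_B)=\Capa(\mathcal P)+\Theta\Big(\frac{T\log^{2m+1}T}{B^2}\Big),
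\]
with constants that depend only on $m$ and $\delta$.
\end{theorem}
\begin{proof}
The volume of $A_B$ is its probability under independent uniform
$U_1,\dots,U_T$. Write $U_t=((\xi_t+w_t)/2,\,U_t')$, where $\xi_t\in\{0,1\}$ is
the leading binary digit of the first coordinate and $U_t'$ collects the other
$m-1$ coordinates. Put $\eps_t=1-2\xi_t$. Almost surely, for all $t,w,u'$,
\[
\sum_{t'\le t}\eps_{t'}\one\{w_{t'}\le w,\ U'_{t'}\le u'\}
=E_t\big(\tfrac w2,u'\big)-E_t\big(\tfrac{1+w}2,u'\big)+E_t\big(\tfrac12,u'\big),
\]
because the three nominal counts cancel.

Let $\theta_1<\dots<\theta_T$ be the order statistics of $T$ further independent
uniform variables, and put $z_t=(\theta_t,w_t,U'_t)$. After a uniformly random
relabelling, the $z_t$ are independent uniform points of $[0,1)^{m+1}$ with
independent fair signs $\eps_t$. On $A_B$ the display gives
$\|D_\eps\|_\infty\le3B$. Theorem~\ref{thm:main} now gives (i); the factor $2$
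in its bound is absorbed because $T/B^2$ is large.

Part (ii) is proved in Appendix~\ref{app}, by running a linear tracker in each
Haar coordinate of the outputs. The last statement follows from
Theorem~\ref{thm:law}.
\end{proof}

For the drift class studied in \cite{atarmla}, both terms of the law are now
explicit.

\begin{corollary}[speed-bounded drift]\label{cor:speed}
Let $s_t$ be $\mu_t$ plus independent standard Gaussian noise. Suppose that each
channel of $\mu$ starts at zero and moves by at most $v\in(0,1]$ per step, and
let $\mathcal P_v$ be the resulting class. If $T\ge4v^{-2/3}$ and $T,B$ are as
in the last statement of Theorem~\ref{thm:price}, then
\[
\frac1T\Price(\mathcal P_v,A_B)\asymp v^{2/3}+\frac{\log^{2m+1}T}{B^2}.
\]
\end{corollary}
\begin{proof}
Appendix~\ref{app} verifies the standard estimate
$\Capa(\mathcal P_v)\asymp Tv^{2/3}$.
\end{proof}

The two ends of the range of $B$ in Theorem~\ref{thm:main} give the two
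classical problems. We begin with $B$ proportional to $\sqrt N$. The Brownian
sheet $W$ is the continuous centred Gaussian process on $[0,1]^d$ with
covariance $\prod_i\min(x_i,x_i')$.

\begin{theorem}[small balls of the Brownian sheet]\label{thm:sheet}
For every $d\ge2$, as $r\downarrow0$,
\[
-\log\Pr\big(\|W\|_\infty\le r\big)\asymp r^{-2}\log^{2d-1}(1/r).
\]
\end{theorem}
\begin{proof}
The bound $-\log\Pr(\|W\|_\infty\le r)\le Cr^{-2}\log^{2d-1}(1/r)$ is the
theorem of Dunker, K\"uhn, Lifshits and Linde \cite{dkll}.

For the other direction, take independent uniform points and signs. The
functions $(\eps,z)\mapsto\eps\one\{z\le x\}$ form a bounded VC class. They are
centred and have the covariance of $W$. By the uniform central limit theorem,
$N^{-1/2}\|D_\eps\|_\infty$ converges in law to $\|W\|_\infty$. For fixed small
$r$, Theorem~\ref{thm:main} with $B=2r\sqrt N$ gives
\[
\Pr(\|W\|_\infty<2r)\le\liminf_{N\to\infty}\Pr\big(\|D_\eps\|_\infty<2r\sqrt N\big)
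\le2\exp\big(-cr^{-2}\log^{2d-1}(1/r)\big).\qedhere
\]
\end{proof}

At the other end, $H$ is proportional to $N$. Let $\Delta_d(N)$ be the least
number such that every set of at most $N$ points in $\R^d$ has a $\pm1$
colouring whose sum over each axis-parallel box is at most $\Delta_d(N)$ in
absolute value. Tusn\'ady's problem asks for its order of growth.

\begin{theorem}[Tusn\'ady's problem]\label{thm:tus}
For every $d\ge2$, as $N\to\infty$,
\[
\Delta_d(N)\asymp\log^{d-1/2}N .
\]
\end{theorem}
\begin{proof}
The bound $\Delta_d(N)\le C\log^{d-1/2}N$ is Nikolov's theorem \cite{nikolov}.

For the lower bound put $B=\log^{d-1/2}N$ and $\Delta=\Delta_d(N)$. For large
$N$ we have $\log(N/B^2)\ge\frac12\log N$, so $H\ge2^{1-2d}N$. By
Theorem~\ref{thm:main} there are distinct points $z_1,\dots,z_N$ and a constant
$c_3=c_3(d)>0$ such that
\begin{equation}\label{eq:anti}
\Pr\nolimits_\eps(\|D_\eps-f\|_\infty\le B)\le e^{-c_3N}
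\qquad\text{for every bounded Borel }f .
\end{equation}

We round each sign vector $y^0=\eps$ to successively coarser lattices. Given
$y^j\in2^j\Z^N$, let $S$ be the set of coordinates that are odd multiples of
$2^j$. Colour the points indexed by $S$ with discrepancy at most $\Delta$, and
extend the colouring by zero to a vector $\chi$. Then
$\|D_\chi\|_\infty\le\Delta$, and both vectors $y^j\pm2^j\chi$ lie in
$2^{j+1}\Z^N$. Since $|y_i^j|\ge2^j$ on $S$, their $\ell^1$ norms average to
$\|y^j\|_1$. Let $y^{j+1}$ be one with the smaller norm. After $k$ steps,
\[
\|D_\eps-D_{y^k}\|_\infty\le2^k\Delta,\qquad
2^{-k}y^k\in\Z^N,\qquad\|2^{-k}y^k\|_1\le2^{-k}N .
\]

The number of integer vectors of $\ell^1$ norm at most $2^{-k}N$ is at most
\[
e^{k2^{-k}N}\Big(\sum_{i\in\Z}e^{-k|i|}\Big)^N=:e^{\delta_kN},
\]
and $\delta_k\to0$ as $k\to\infty$. Fix $k=k(d)$ with $\delta_k<c_3$. Some value
$y$ of $y^k$ is taken with probability at least $e^{-\delta_kN}$. If
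$2^k\Delta\le B$, this contradicts~\eqref{eq:anti} with $f=D_y$. Hence
$\Delta>2^{-k}B$.
\end{proof}

\begin{remark}[guarantees for subgroups]
Suppose that step $t$ carries a covariate $x_t\in\R^{d-1}$. At level
$\alpha=1/2$, require the excess alarm mass to be within $B$ on every time
window and every box of covariates. An alarm sequence is a colouring of the
points $(t,x_t)$, and the points in the proof can be taken to have distinct
first coordinates. So the least budget that is feasible for all covariate
sequences is of order $\log^{d-1/2}T$, for a monitor that sees the covariates in
advance and may force its alarms. The lower bound applies to online monitors as
well.
\end{remark}

\section{Related work}\label{sec:related}

\textbf{The cost of pathwise calibration.} The guarantee comes from Gibbs and
Cand\`es \cite{gibbs}, and our question from Atarmla \cite{atarmla}. Gui, Barber
and Ma \cite{gui} find the optimal absolute conditional coverage error under
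polynomial budgets, for one level and i.i.d.\ data. They leave the case of drift
open. Liang, Ren and Chen \cite{liang} treat drift without a pathwise
constraint. Liu \cite{liu} prices a one-sided quota in terms of set size for
i.i.d.\ data. That paper conditions Bernoulli errors on the feasible paths and
identifies the resulting relative entropy with a surprisal, which is the closest
antecedent of the second term in Theorem~\ref{thm:law}. Ding, Gibbs and
Tibshirani \cite{ding} track finitely many ordered quantiles. The proof of
Theorem~\ref{thm:law} combines classical tools: the Rosenblatt transform
\cite{rosenblatt}, conditioning, and minimax redundancy \cite{haussler}.

\textbf{Small balls and Riesz products.} Testing against Haar functions of equal
volume goes back to Roth \cite{roth}, and the use of Riesz products in this
subject to Hal\'asz \cite{halasz}. Talagrand \cite{tal94} proved the lower bound
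of Theorem~\ref{thm:sheet} for $d=2$, and Temlyakov \cite{temlyakov} developed
the Riesz product approach to the underlying inequality. The planar product rule
in Lemma~\ref{lem:test} comes from this line of work. The rule fails for
$d\ge3$. Bilyk and Lacey \cite{bl} and Bilyk, Lacey and Vagharshakyan \cite{blv}
controlled the failure for arbitrary signs well enough to improve on the
exponent $2d-2$. We avoid arbitrary signs altogether. By the correspondence of
Kuelbs and Li \cite{kuelbs}, the small ball problem is also a problem on the
metric entropy of functions with a square-integrable mixed derivative.

\textbf{Lower tails of partition functions.} The passage from a second moment
bound on overlaps to a lower tail bound, through convexity and concentration, is
due to Talagrand in the theory of spin glasses \cite{tal03}. Carmona and Hu
\cite{carmona} used it for directed polymers. Step~3 of our proof adapts that
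idea, with the random Riesz product in the role of the Gibbs weight.

\textbf{Combinatorial discrepancy.} Beck \cite{beck} proved a logarithmic lower
bound and a polylogarithmic upper bound for Tusn\'ady's problem in the plane.
Matou\v sek, Nikolov and Talwar \cite{mnt} obtained the lower bound
$\log^{d-1}N$ through factorization and trace norms, and Nikolov \cite{nikolov}
reduced the gap to $\sqrt{\log N}$. The rounding in the proof of
Theorem~\ref{thm:tus} is that of Lov\'asz, Spencer and Vesztergombi \cite{lsv},
with the sign chosen to control the $\ell^1$ norm. The counting step is in the
spirit of volume lower bounds for hereditary discrepancy \cite{dntt}.

\textbf{Online balancing.} Dwivedi, Feldheim, Gurel-Gurevich and Ramdas
\cite{dwivedi} use feedback in the Haar basis to make a random sample more
uniform. Linear feedback with a sub-Gaussian invariant is the self-balancing
walk of Alweiss, Liu and Sawhney \cite{als}. Our proof of
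Theorem~\ref{thm:price}(ii) combines these two ideas.

\section{Discussion}\label{sec:discussion}

\textbf{What the law says.} Tolerance and the pathwise guarantee are paid for
separately. The tolerated class enters only through its capacity, and the
guarantee only through its volume. A guarantee that calibrated outputs would
usually meet is almost free. A tighter guarantee forces conditional
miscalibration even when the law of the scores is known.

\textbf{Design consequences.} Forecasting and enforcement can be designed
independently and then composed, as in the proof of Theorem~\ref{thm:law}, with
no loss in the minimax price. For a scalar score, extending a budget from one
level to all levels multiplies its price by a factor of order $\log^3T$, in the
range of Theorem~\ref{thm:price}. Each further channel multiplies it by
$\log^2T$. A vanishing price per step requires $B/\log^{m+1/2}T\to\infty$.

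\textbf{Limitations.} The exact law concerns relative entropy and monitors that
report all levels. It is one formalization of the conjecture in \cite{atarmla},
and we do not claim additivity for other losses. The two bounds of
Theorem~\ref{thm:price} are shown to match only for
$C\log^{m+1}T\le B\le T^{1/2-\delta}$. All constants depend on the dimension.
The monitor of Theorem~\ref{thm:law} knows the horizon and need not be
efficiently computable.

\textbf{Outlook.} Theorem~\ref{thm:main} shows that balanced configurations are
rare, but it does not rule out isolated ones. For colourings, rounding turns low
discrepancy on all subsets into a large cluster of sign vectors, which closes
that gap. We know of no such device for the deterministic small ball inequality
\cite{blv} or for the star discrepancy of a single point set in dimension
$d\ge3$, and our results do not settle either problem.

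\appendix
\section{Deferred arguments}\label{app}

\textbf{The Haar tracker.} We prove Theorem~\ref{thm:price}(ii) by constructing
a law for $U$ that gives $A_B$ probability at least $1/2$ and has small relative
entropy.

Put $L=\lceil\log_2T\rceil$ and $\Lambda=(L+1)^m$. Consider the nonconstant
tensor Haar functions on $[0,1)^m$ that are constant on dyadic cubes of side
$2^{-L}$, and let $w(u)$ be the vector of their values at $u$. Then
$\int w=0$ and $|w(u)|^2\le\Lambda$. The matrix $\Sigma=\int ww^{\mathsf T}$ is
diagonal with entries in $(0,1]$. For a point $u$ of the grid of mesh $2^{-L}$,
\[
\one_{[0,u)}(\cdot)-u_1\cdots u_m=\langle a_u,w(\cdot)\rangle
\qquad\text{with }|a_u|^2\le\Lambda .
\]
Indeed, all coefficients lie in $[-1,1]$, and an anchored interval has at most
one nonzero Haar coefficient at each scale.

Let $\eta=K\Lambda L/B^2$, where $K=K(m)\ge1$ is large. By the hypothesis on $B$
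we may assume that $B\ge K\Lambda L$ and $B\ge2m$. Then $\eta B\le1$ and
$\eta\le1$. Put $S_t=\sum_{t'\le t}w(U_{t'})$. Let $I_t$ be the indicator that
$\eta|\langle S_{t'},w(u)\rangle|\le1$ for all $t'<t$ and all $u$. Thus
$I_0=I_1=1$, the sequence $I_t$ is nonincreasing, and $I_t$ is known before step
$t$. Given the past, draw $U_t$ from the density
\[
\rho_t(u)=1-I_t\,\eta\langle S_{t-1},w(u)\rangle\in[0,2].
\]
Let $\rho$ be the resulting law of $U$.

\emph{(a) Tails.} Let $|\theta|\le\Lambda^{-1/2}$. We have $e^x\le1+x+x^2$ for
$|x|\le1$, so on $\{I_t=1\}$
\[
\int e^{\langle\theta,w\rangle}\rho_t
\le\exp\big(-\eta\,\theta^{\mathsf T}\Sigma S_{t-1}+2\theta^{\mathsf T}\Sigma\theta\big).
\]
Therefore $F_t(\theta)=\E[I_te^{\langle\theta,S_t\rangle}]$ satisfies
$F_t(\theta)\le e^{2\theta^{\mathsf T}\Sigma\theta}F_{t-1}(\theta-\eta\Sigma\theta)$.
Also $|\theta-\eta\Sigma\theta|^2\le|\theta|^2-\eta\,\theta^{\mathsf T}\Sigma\theta$.
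Induction from $F_0=1$ gives $F_t(\theta)\le e^{2|\theta|^2/\eta}$. For
$|a|^2\le\Lambda$ and $0<b\le1/\eta$, Markov's inequality with
$\theta=\pm b\eta a/(4\Lambda)$ yields
\begin{equation}\label{eq:tail}
\Pr\big(I_t=1,\ |\langle a,S_t\rangle|>b\big)\le2e^{-b^2\eta/(8\Lambda)} .
\end{equation}

\emph{(b) The budget holds.} Take $b=B/2$, so that the right side
of~\eqref{eq:tail} is $2e^{-KL/32}$. Apply the bound for all $t\le T$ and all
vectors $a_u$ and $w(u)$, of which there are at most $2(2^L+1)^m$. For large
$K$, with probability at least $1/2$ none of these events occurs. In that case
induction on $t$ gives $I_t=1$ throughout. Hence, almost surely on this event,
$|E_t(u)|\le B/2$ for all $t$ and all grid points $u$. Any other $u$ lies
between two grid points whose boxes differ in volume by at most
$m2^{-L}\le m/T$. So $|E_t(u)|\le B/2+m\le B$ for all $u$, and
$\rho(A_B)\ge1/2$.

\emph{(c) Relative entropy.} On $\{I_t=1\}$ we have $I_{t-1}=1$ and
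$|\langle S_{t-1},w(u)\rangle|\le1/\eta$. Integrating~\eqref{eq:tail} gives
$\E[I_t\langle S_{t-1},w(u)\rangle^2]\le16\Lambda/\eta$. By the chain rule and
the inequality $\int\rho_t\log\rho_t\le\int(\rho_t-1)^2$,
\[
\KL(\rho\|\vol)\le16\,\eta\Lambda T=\frac{16K\Lambda^2LT}{B^2}.
\]
Data processing gives $\KL(\rho\|\vol)\ge\rho(A_B)\log(1/\vol A_B)-\log2$. Since
$\Lambda^2L\le C\log^{2m+1}T$ and $B\le\sqrt T$, part (ii) follows.

\textbf{Capacity of the speed class.} Let $b=\lceil v^{-2/3}\rceil$, so that
$b\le2v^{-2/3}$ and $2b\le T$.

For the upper bound, cut time into blocks of length $b$. In each channel,
replace $\mu$ on each block by its first value there, rounded to $vb\Z$. The
error is at most $2vb$. Successive rounded values differ by at most two lattice
steps, so there are at most $5^{m\lceil T/b\rceil}$ resulting paths. The uniform
mixture $Q$ of their Gaussian laws satisfies, for all $P\in\mathcal P_v$,
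\[
\KL(P\|Q)\le m\lceil T/b\rceil\log5+2mTv^2b^2\le CTv^{2/3}.
\]

For the lower bound, use one channel. On each of $\lfloor T/(2b)\rfloor$ blocks
of length $2b$, place the tent $v\min(j,2b-j)$, $0\le j<2b$, with an independent
fair sign. Each tent has squared norm at least $v^2b^3/3\ge1/3$. The mutual
information between its sign and its block of scores is therefore at least an
absolute positive constant. The blocks are independent, so the total mutual
information is at least $cTv^{2/3}$. For every $Q$, the average of $\KL(P\|Q)$
over the signs is at least this mutual information.

\end{document}
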